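# Graph Clustering Is Unique-Games-Hard to Approximate within 1.095, Even with Clusters of Bounded Size

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how well the cluster graph nearest to a given graph can be approximated in polynomial time (correlation clustering, cluster editing). Put $\alpha=\frac32-\frac{3}{2\pi}\arcsin\frac34=1.09508\ldots$ Assuming the Unique Games Conjecture, we prove that the ratio $\alpha-\varepsilon$ is NP-hard to achieve, both without constraints and under every sufficiently large fixed bound $p$ on the cluster sizes. For clusters of size exactly $p$, the lower bound rises to $2\alpha-1-\varepsilon$, where $2\alpha-1>1.19$. The best previous lower bound for the unconstrained problem, which does not need the conjecture, is $24/23<1.044$. Our hard instances are close to edge-disjoint unions of three partitions into $p$-cliques. On this class a semidefinite algorithm asymptotically attains the ratio $\alpha$, so the first bound is exact there.

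**Keywords:** *graph clustering, correlation clustering, hardness of approximation, unique games, semidefinite programming, performance guarantee*

## INTRODUCTION

In graph clustering, the edges of a graph record which objects are similar, and we look for the partition of the objects that contradicts the fewest records. Il'ev, Il'eva, and Navrotskaya [1] studied the version in which a cluster has at most $p$ objects. They showed that it is polynomially solvable on triangle-free graphs and belongs to *APX* for each fixed $p$. This leaves the question of which performance guarantees are possible. Algorithms have improved greatly since then, while the lower bounds remain close to 1, even for the problem without constraints.

We approach the question through the following instances. Each object has $r$ hidden attributes, each value of an attribute is shared by $p$ objects, and two objects are similar when they agree in some attribute. Suppose that every edge and every triangle of the similarity graph is explained by exactly one attribute. For large $p$, grouping the objects by any one attribute is then almost optimal. The difficulty is that the graph does not show which cliques belong to the same attribute. Assuming the Unique Games Conjecture and allowing a small fraction of exceptions, we find the exact approximation threshold of these instances as $p\to\infty$. The case $r=3$ gives the bounds in the abstract.

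Section 1 states the problems and reviews earlier work. Section 2 defines the class of instances, states the theorems, and expresses the optimum in terms of a hypergraph. Section 3 presents the algorithm, and Section 4 proves the lower bounds.

## 1. THE PROBLEMS AND EARLIER RESULTS

A *cluster graph* is a simple graph whose components, called *clusters*, are complete. As in [1], $\mathcal M(V)$ is the set of cluster graphs on $V$. Its subsets $\mathcal M^{1,p}(V)$ and $\mathcal M^p(V)$ consist of the graphs whose clusters have at most $p$ and exactly $p$ vertices, respectively. For graphs $G$ and $M$ on $V$, put

$$d(G,M)=|E(G)|+|E(M)|-2\,|E(G)\cap E(M)|. \tag{1}$$

**Problem $\mathbf A$.** Given $G=(V,E)$, minimize $d(G,M)$ over $M\in\mathcal M(V)$.

**Problem $\mathbf A^{1,p}$.** Given $G=(V,E)$, minimize $d(G,M)$ over $M\in\mathcal M^{1,p}(V)$.

**Problem $\mathbf A^{p}$.** Given $G=(V,E)$ with $|V|$ divisible by $p$, minimize $d(G,M)$ over $M\in\mathcal M^{p}(V)$.

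Fridman [2] solved Problem $\mathbf A$ on triangle-free graphs by a maximum matching. The first constant guarantee on general graphs is due to Bansal, Blum, and Chawla [3]. Recent guarantees are $1.485+\varepsilon$ [4], $1.3865+\varepsilon$ [5], and $4/3-10^{-63}$ [6]. For Problem $\mathbf A^{1,p}$, the guarantee of [1] is $\lfloor (p-1)^2/2\rfloor+1$. Guarantees independent of $p$ include 6 [7] and $1.7537+\varepsilon$ [8].

Problem $\mathbf A$ is *APX*-hard [9], and so is its bounded-size version [10]. Cao, Cohen-Addad, Lee, Li, Newman, and Vogl [4] proved that Problem $\mathbf A$ has no $(24/23-\varepsilon)$-approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Theirs is the closest earlier result, and we follow them in using line graphs of hypergraphs as hard instances. Our bound is larger, but it rests on the following conjecture.

A *unique game* with $R$ labels is a bipartite multigraph with parts $U$ and $W$ in which each edge $e=uw$ carries a permutation $\pi_e$ of $[R]=\{1,\dots,R\}$. A labeling $L:U\cup W\to[R]$ *satisfies* $e$ if $L(u)=\pi_e(L(w))$. The *value* of the game is the largest fraction of edges satisfied by one labeling.

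**Unique Games Conjecture** [11]. *For each $\zeta>0$ there is $R$ such that it is NP-hard to distinguish games with $R$ labels and value at least $1-\zeta$ from those with value at most $\zeta$.*

Our proofs use several known ideas.

- The reduction in Section 4.2 follows the scheme of [12]. Tests based on distinct colors appear there and in [13].
- Lemma 3 is a negative-correlation counterpart of the Gaussian inequalities of Isaksson and Mossel [14] and Neeman [15], which extend Borell's theorem [16]. We prove it by Neeman's Hessian calculation, with the signs reversed, and the discrete induction of De, Mossel, and Neeman [17].
- Gaussian bounds on coverage by sets of all sizes were used for the minimum sum vertex cover problem in [18].
- The relaxation in Section 3 is vector coloring [19]. Degree reduction by expanders and by sampling is as in [20] and [21].

## 2. CLUSTERING A UNION OF SEVERAL CLUSTER GRAPHS

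Fix an integer $r\ge3$. We speak of *nodes* and *hyperedges* in a hypergraph, and of vertices and edges in a graph. A *cycle of length $j$* in a hypergraph consists of distinct hyperedges $e_1,\dots,e_j$ and distinct nodes $a_1,\dots,a_j$ with $a_i\in e_i\cap e_{i+1}$, where $e_{j+1}=e_1$.

Let $0\le\eta<1$. A *$(p,\eta)$-system* is an $r$-uniform hypergraph without cycles of length 2 or 3, with maximum degree at most $p$ and average degree at least $(1-\eta)p$. If it has $N$ nodes and $n$ hyperedges, then

$$(1-\eta)pN\le rn\le pN. \tag{2}$$

The system is *colorable* if its nodes have an $r$-coloring in which at least $(1-\eta)n$ hyperedges are *rainbow*, that is, contain all $r$ colors.

The *line graph* $G=(V,E)$ of a system has the hyperedges as vertices, two being adjacent when they intersect. The hyperedges containing a node $a$ form a clique $K_a$. Since there are no short cycles, two such cliques share at most one vertex, and every triangle lies in one of them. Thus every edge of $G$ belongs to just one maximal clique, a property that $G$ shares with triangle-free graphs. All degrees of $G$ are less than $rp$.

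Let $\mathcal G(r,p,\eta)$ be the class of line graphs of colorable $(p,\eta)$-systems. The coloring is not part of the input. For $\eta=0$, these graphs are the edge-disjoint unions of $r$ members of $\mathcal M^p(V)$ in which every triangle lies in one cluster.

We now define the threshold. Let $Z_1,\dots,Z_r$ be jointly normal standard variables with all pairwise correlations equal to $-1/(r-1)$. The variables $Y_j=Z_j+Z_1/(r-1)$, $j\ge2$, have positive variance and are jointly independent of $Z_1$. Hence

$$F(z)=\Pr\Bigl[\max_{j\ge2}Y_j<\frac{rz}{r-1}\Bigr]$$

is continuous and nondecreasing. It is the probability that $Z_1$ is the largest of the $Z_i$, given $Z_1=z$. Put

$$\sigma_r=r\,\mathbb E F(Z_1)^2=\mathbb E F\bigl(\max_i Z_i\bigr),\qquad \alpha_r=\frac{r-\sigma_r}{r-1}. \tag{3}$$

The two expressions for $\sigma_r$ agree by symmetry, since the maximum is almost surely attained once.

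**Theorem 1.** *For all $r\ge3$ and $\varepsilon>0$ there are $\eta>0$ and $p_0$ with the following property. Given $G\in\mathcal G(r,p,\eta)$ with $p\ge p_0$, a randomized polynomial algorithm finds $M\in\mathcal M^{1,p}(V)$ such that*

$$\mathbb E\,d(G,M)\le(\alpha_r+\varepsilon)\min_{M'\in\mathcal M(V)}d(G,M').$$

**Theorem 2.** *Assume the Unique Games Conjecture. For all $r\ge3$, $\varepsilon>0$, and $0<\eta<1$ there is $p_0$ such that, for every fixed $p\ge p_0$, the following tasks are NP-hard on $\mathcal G(r,p,\eta)$:*

(a) *approximating Problem $\mathbf A$ or Problem $\mathbf A^{1,p}$ within $\alpha_r-\varepsilon$;*

(b) *approximating Problem $\mathbf A^p$ within $2\alpha_r-1-\varepsilon$.*

Below, $o(1)$ denotes a quantity that tends to zero as $\eta\to0$ and $p\to\infty$, with $r$ fixed, uniformly over all $(p,\eta)$-systems.

An *assignment* in a system $H$ sends every hyperedge to one of its nodes. The *load* $\ell_a$ is the number of hyperedges sent to $a$. Define

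$$\sigma(H)=\frac1{pn}\max\sum_a\ell_a^2,$$

where the maximum is over all assignments. Since $\ell_a\le p$ and $\sum_a\ell_a=n$, we have $\sigma(H)\le1$.

**Lemma 1.** *Let $G=(V,E)$ be the line graph of a $(p,\eta)$-system $H$.*

(a) *The classes of any assignment form a graph $M\in\mathcal M^{1,p}(V)$ with*
$$2d(G,M)=(r+o(1))pn-\sum_a\ell_a^2.$$

(b) *Every $M\in\mathcal M(V)$ satisfies $2d(G,M)\ge(r-\sigma(H)-o(1))pn$.*

(c) *Every $M\in\mathcal M^p(V)$ satisfies $2d(G,M)\ge(r+1-2\sigma(H)-o(1))pn$.*

*Proof.* We have $2|E|=\sum_a|K_a|^2-rn$. The sum is at most $prn$, and it is at least $(rn)^2/N\ge(1-\eta)prn$. Therefore

$$2|E|=(r+o(1))pn. \tag{4}$$

The graph $M$ in (a) is a subgraph of $G$ with $(\sum_a\ell_a^2-n)/2$ edges, which proves (a).

Next we show that every cluster graph $M$ with clusters of size at most $2rp$ satisfies

$$2|E\cap E(M)|\le(\sigma(H)+o(1))pn. \tag{5}$$

Call the sets $K_a\cap C$, where $C$ is a cluster, *traces*. A trace is *large* if it has at least $p^{2/3}$ vertices. Every edge of $E\cap E(M)$ lies in a trace, and the traces that are not large contain at most $rnp^{2/3}/2$ edges in total.

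A cluster $C$ contains at most $r|C|p^{-2/3}$ large traces, and any two of them share at most one vertex. So the number of vertices of $C$ lying in two or more large traces is at most

$$\tfrac12\bigl(r|C|p^{-2/3}\bigr)^2\le r^3|C|p^{-1/3}.$$

Over all clusters, these vertices are incident with at most $r^4np^{2/3}$ edges of $G$.

Send each vertex lying in exactly one large trace to the node of that trace, and assign the other vertices arbitrarily. Every edge of $E\cap E(M)$ not counted above joins two vertices sent to the same node. There are at most $\sigma(H)pn/2$ such edges, and (5) follows.

In an optimal solution of Problem $\mathbf A$, each vertex is adjacent to at least half of the other vertices of its cluster, since otherwise isolating it would reduce the distance. Hence its clusters have size at most $2rp$. Now (b) follows from (4), (5), and $d(G,M)\ge|E|-|E\cap E(M)|$. For (c), substitute (4), (5), and $2|E(M)|=(p-1)n$ into (1). □

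**Lemma 2.** *If $G\in\mathcal G(r,p,\eta)$ and $p$ divides $n=|V|$, then some $M\in\mathcal M^p(V)$ satisfies*
$$2d(G,M)\le(r-1+o(1))pn.$$

*Proof.* Take a coloring with at least $(1-\eta)n$ rainbow hyperedges, and let $S$ be its smallest color class. By (2),
$$|S|\le \frac Nr\le \frac{n}{(1-\eta)p}.$$
Group the rainbow hyperedges by their node in $S$. This gives at most $|S|$ disjoint cliques of size at most $p$. By the Cauchy–Schwarz inequality, their squared sizes sum to at least $(1-\eta)^3pn$.

Keep the $n/p$ largest cliques, or all of them if there are fewer. Their squared sizes sum to at least $(1-\eta)^4pn$. Use the remaining vertices to complete the kept cliques to a partition into $n/p$ sets of size $p$. The resulting graph $M$ has $2|E\cap E(M)|\ge(1-o(1))pn$. It remains to apply (1) and (4). □

## 3. AN APPROXIMATION ALGORITHM FOR PROBLEMS $\mathbf A$ AND $\mathbf A^{1,p}$

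The algorithm gives the cliques random priorities, chosen so that intersecting cliques are negatively correlated.

**Algorithm $B$:**

*Input:* a graph $G\in\mathcal G(r,p,\eta)$.

*Step 1.* For each edge, form the clique consisting of its ends and their common neighbors. Create one node for each distinct clique. Give every vertex that lies in fewer than $r$ of these cliques the missing number of private nodes. This recovers the system up to isolated nodes, whose removal preserves (2).

*Step 2.* By semidefinite programming, find unit vectors $w_a$ that minimize, within additive error 1,

$$\sum_{e}\ \sum_{\{a,b\}\subseteq e}\Bigl|\langle w_a,w_b\rangle+\frac1{r-1}\Bigr|. \tag{6}$$

*Step 3.* Draw a standard normal vector $\xi$ and put $X_a=\langle\xi,w_a\rangle$. Send each hyperedge to its node with the largest $X_a$, breaking ties arbitrarily. Return the cluster graph $M$ of this assignment.

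*End.*

*Proof of Theorem 1.* Map the colors of the hidden coloring to the unit vectors of a regular simplex centered at the origin. Rainbow hyperedges contribute zero to (6), and every other hyperedge contributes at most $r^2/2$. Since $n\ge(1-\eta)p$, the value found at Step 2 is $o(1)n$. By Markov's inequality, for all but $o(1)n$ hyperedges $e$, the covariance matrix of $(X_a)_{a\in e}$ is within $o(1)$ of that of $(Z_1,\dots,Z_r)$.

The function $F$ is bounded and continuous, so $\mathbb E F(\max_{a\in e}X_a)$ depends continuously on this matrix. By (3),

$$\sum_e\mathbb E F\bigl(\max_{a\in e}X_a\bigr)\ge(\sigma_r-o(1))n.$$

For each node, $\ell_a^2\ge2p\,\ell_aF(X_a)-p^2F(X_a)^2$. Step 3 gives $\sum_a\ell_aF(X_a)=\sum_eF(\max_{a\in e}X_a)$, and $\mathbb EF(X_a)^2=\sigma_r/r$. Using (2), we obtain

$$\mathbb E\sum_a\ell_a^2\ge2(\sigma_r-o(1))pn-\frac{p^2N\sigma_r}{r}\ge(\sigma_r-o(1))pn.$$

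Lemma 1(a) now yields $2\,\mathbb Ed(G,M)\le(r-\sigma_r+o(1))pn$. By Lemma 1(b) and $\sigma(H)\le1$, every $M'\in\mathcal M(V)$ has $2d(G,M')\ge(r-1-o(1))pn$. The quotient of these bounds is $\alpha_r+o(1)$. □

## 4. LOWER BOUNDS ON THE PERFORMANCE GUARANTEE

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. For $0\le\mu\le1$, put

$$c(\mu)=\Pr\bigl[\max_iZ_i>\Phi^{-1}(1-\mu)\bigr].$$

When (6) vanishes, this is the expected fraction of hyperedges taken in Algorithm $B$ by the nodes with $X_a>\Phi^{-1}(1-\mu)$. These nodes form a fraction $\mu$ of all nodes on average. We will show that it is hard to cover noticeably more hyperedges with this many nodes, for any $\mu$.

Conditioning on which $Z_i$ is largest gives

$$c(\mu)=r\int_0^\mu f(s)\,ds,\qquad \sigma_r=r\int_0^1f(s)^2\,ds,\qquad\text{where } f(s)=F(\Phi^{-1}(1-s)). \tag{7}$$

The function $f$ is nonincreasing and takes values in $[0,1]$. Hence $c$ is concave and $r$-Lipschitz.

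### 4.1. Functions with Small Influences

Give $[r]^R$ the uniform measure. To apply *$\theta$-noise* to a string is to keep each entry with probability $\theta$ and otherwise redraw it uniformly, independently for all entries. Let $T_\theta g(x)$ be the expectation of $g$ at the string obtained from $x$ by $\theta$-noise.

The *influence* of coordinate $t$ is $\mathrm{Inf}_t(g)=\mathbb E(g-\mathbb E_tg)^2$, where $\mathbb E_t$ averages over that coordinate. It is convex in $g$. We use three standard facts, in which $0<\theta<1$.

**(F1)** [22, Chapter 8] If $|g|\le1$, then $\sum_t\mathrm{Inf}_t(T_\theta g)\le\max_{k\ge1}k\theta^{2k}\le1/(1-\theta^2)$.

**(F2)** (Hypercontractivity [22, Chapter 10].) If $q>2$ and $\theta\le(q-1)^{-1/2}r^{1/q-1/2}$, then $\|T_\theta g\|_q\le\|g\|_2$ for all $R$ and $g$. In particular, for every $\theta<1$ this holds with some $q\in(2,3]$.

**(F3)** (Slepian's inequality [23].) For jointly normal standard variables $X_1,\dots,X_r$, the probability $\Pr[X_i\le z_i\text{ for all }i]$ does not decrease when their pairwise correlations increase.

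Define a distribution $\mathcal D_\theta$ on $r$-tuples of strings $x^1,\dots,x^r\in[r]^R$ as follows. Independently for each $t$, let $(x^1_t,\dots,x^r_t)$ be a uniformly random permutation of $[r]$. Then apply $\theta$-noise to each string independently. Each single string is uniformly distributed.

**Lemma 3.** *For all $0<\theta<1$ and $0<\delta<1$ there is $\tau>0$, independent of $R$, with the following property. If $g:[r]^R\to[0,1]$ satisfies $\mathrm{Inf}_t(T_\theta g)\le\tau$ for all $t$, then*

$$\mathbb E_{\mathcal D_{\theta^3}}\prod_{i=1}^rg(x^i)\ge1-c(1-\mathbb Eg)-\delta. \tag{8}$$

*Proof.* Put $\kappa=\delta/(4r)$. Replacing $g$ by $\kappa+(1-2\kappa)g$ changes each side of (8) by at most $r\kappa$ and does not increase influences. So it suffices to prove (8) with error $\delta/2$ for functions with values in $[\kappa,1-\kappa]$.

Put $\rho=-\theta^2/(r-1)$. Let $X_1,\dots,X_r$ be jointly normal standard variables with all pairwise correlations $\rho$. Their covariance matrix is positive definite, so
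$$Q(z)=\Pr[X_i\le z_i\text{ for all }i]$$
is smooth. Define a smooth function $J$ on $(0,1)^r$ by $J(\Phi(z_1),\dots,\Phi(z_r))=Q(z)$. Since $-1/(r-1)<\rho<0$, fact (F3) gives

$$J(y_1,\dots,y_r)\le\prod_iy_i,\qquad J(y,\dots,y)\ge1-c(1-y). \tag{9}$$

We first establish a convexity property of $J$. Subscripts on $Q$ and $J$ denote partial derivatives. The variables $X_j-\rho X_i$, $j\ne i$, are jointly independent of $X_i$, so

$$Q_i(z)=\varphi(z_i)\Pr[X_j-\rho X_i\le z_j-\rho z_i\text{ for all }j\ne i].$$

Differentiating in $z_i$ gives $Q_{ii}+z_iQ_i=-\rho\sum_{j\ne i}Q_{ij}$. By the chain rule,

$$J_{ii}=-\frac{\rho}{\varphi(z_i)^2}\sum_{j\ne i}Q_{ij},\qquad J_{ij}=\frac{Q_{ij}}{\varphi(z_i)\varphi(z_j)}\quad(i\ne j).$$

As $Q$ is a distribution function, $Q_{ij}\ge0$ for $i\neq j$. Thus any vectors $u_1,\dots,u_r$ of an inner product space satisfy

$$\sum_iJ_{ii}\|u_i\|^2+\rho\sum_{i\ne j}J_{ij}\langle u_i,u_j\rangle
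=-\rho\sum_{i<j}Q_{ij}\Bigl\|\frac{u_i}{\varphi(z_i)}-\frac{u_j}{\varphi(z_j)}\Bigr\|^2\ge0. \tag{10}$$

Now put $h=T_{\theta^2}g$. The left side of (8) equals $\mathbb E_{\mathcal D_\theta}\prod_ih(x^i)$. Draw the strings from $\mathcal D_\theta$, and let $m_i(t)$ be the conditional expectation of $h(x^i)$ given the first $t$ coordinates of all the strings. The vector $m(t)$ stays in $[\kappa,1-\kappa]^r$. It starts at $(\mathbb Eg,\dots,\mathbb Eg)$ and ends at $(h(x^1),\dots,h(x^r))$.

Condition on the first $t-1$ coordinates. Then $m_i(t)-m_i(t-1)=u_i(x^i_t)$ for some functions $u_i:[r]\to\mathbb R$ of mean zero. Use the inner product of the uniform measure on $[r]$. For a uniformly random pair of distinct elements $a,b\in[r]$,
$$\mathbb E\,u_i(a)u_j(b)=-\frac{\langle u_i,u_j\rangle}{r-1}.$$
The noise multiplies this by $\theta^2$. Hence $\mathbb E\,u_i(x^i_t)u_j(x^j_t)=\rho\langle u_i,u_j\rangle$ for $i\ne j$.

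Expand $J(m(t))$ about $m(t-1)$. The linear term has conditional expectation zero. The quadratic term has nonnegative conditional expectation by (10). The third derivatives of $J$ are bounded on $[\kappa,1-\kappa]^r$. Summing over $t$, we obtain a constant $C=C(r,\theta,\kappa)>0$ such that

$$\mathbb EJ(m(R))\ge J(m(0))-C\sum_{t=1}^R\mathbb E|\Delta_th|^3, \tag{11}$$

where $\Delta_th=\mathbb E[h\mid x_1,\dots,x_t]-\mathbb E[h\mid x_1,\dots,x_{t-1}]$ for a uniform string $x$.

To bound the error, put $g'=T_\theta g$. The operators $\Delta_t$ and $T_\theta$ commute, so $\Delta_th=T_\theta\Delta_tg'$. Moreover,
$$|\Delta_th|\le1,\qquad \|\Delta_tg'\|_2^2\le\mathrm{Inf}_t(g')\le\tau,\qquad \sum_t\|\Delta_tg'\|_2^2=\mathrm{Var}\,g'\le1.$$
With $q\in(2,3]$ from (F2),

$$\sum_t\mathbb E|\Delta_th|^3\le\sum_t\|\Delta_th\|_q^q\le\sum_t\|\Delta_tg'\|_2^q\le\tau^{(q-2)/2}.$$

Choose $\tau$ with $C\tau^{(q-2)/2}\le\delta/2$. Then (9) and (11) give the required inequality. □

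### 4.2. From Unique Games to Lists of Tuples

A list of ordered $r$-tuples over a finite set $\Omega$ is *$D$-regular* if every element of $\Omega$ occurs exactly $D$ times in each of the $r$ positions. Repeated tuples and repeated entries are allowed.

**Lemma 4.** *Assume the Unique Games Conjecture. For each $0<\delta<1$ there is $D$ such that it is NP-hard to distinguish the following cases for a $D$-regular list $\mathcal T$ over $\Omega$.*

**Yes:** *some $r$-coloring of $\Omega$ makes at least a fraction $1-\delta$ of the tuples rainbow.*

**No:** *every $g:\Omega\to[0,1]$ satisfies*
$$\mathbb E_{a\in\mathcal T}\prod_ig(a_i)\ge1-c(1-\mathbb Eg)-\delta.$$

*Proof.* Choose a rational $\theta\in(0,1)$ with $r(1-\theta^3)\le\delta/2$. Take $\tau$ from Lemma 3 for $\theta$ and $\delta/2$. Choose $\zeta>0$ so that

$$r\zeta\le\frac\delta2,\qquad 3\zeta\le\frac{\delta\tau^2(1-\theta^2)}{8}. \tag{12}$$

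We start from a game whose value is at least $1-\zeta$ or at most $\zeta$.

*Making the degrees constant.* There is a constant $d_0$ such that, for every $k$, one can construct in polynomial time a $d_0$-regular multigraph on $[k]$ whose nontrivial normalized eigenvalues have absolute value at most $\zeta$ [24, Chapters 21–22]. Replace each vertex $w\in W$, with incident edges $e_1,\dots,e_k$, by $k$ copies. Replace $e_j$ by $d_0$ edges with the same permutation, leading to the copies indexed by the neighbors of $j$.

This does not decrease the value. Conversely, fix a labeling of the new game. Let $s_t$ be the fraction of the edges $e_j$ that would be satisfied by the label $t$ at $w$, and let $s'_t$ be the fraction of copies labeled $t$. By the expander mixing lemma, the satisfied fraction of the edges at these copies is at most
$$\sum_t\bigl(s_ts'_t+\zeta\sqrt{s_ts'_t}\bigr)\le\max_ts_t+\zeta.$$
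So the value grows by at most $\zeta$.

Repeat the construction for $U$. All degrees are now $d_0$ in $U$ and $d_0^2$ in $W$, and the value is at least $1-\zeta$ or at most $3\zeta$.

*The list.* Put $\Omega=W\times[r]^R$, and write $(x\circ\pi)_j=x_{\pi(j)}$. Choose $u\in U$ uniformly, then $r$ independent uniform edges $e_i=uw_i$ at $u$, and then $(x^1,\dots,x^r)$ from $\mathcal D_{\theta^3}$. Form the tuple

$$\bigl((w_1,x^1\circ\pi_{e_1}),\dots,(w_r,x^r\circ\pi_{e_r})\bigr).$$

Given $u$, all probabilities have a common constant denominator. So this distribution is uniform on a list $\mathcal T$ with a constant number of tuples for each $u$. Each entry of the tuple is uniform on $\Omega$, and $|U|/|W|=d_0$. Hence $\mathcal T$ is $D$-regular for a constant $D$.

*Case 1: a labeling $L$ satisfies a fraction at least $1-\zeta$ of the edges.* Give $(w,x)$ the color $x_{L(w)}$. If all the edges $e_i$ are satisfied, the tuple receives the colors $x^1_{L(u)},\dots,x^r_{L(u)}$. These are distinct unless one of them was redrawn. The tuple therefore fails to be rainbow with probability at most $r\zeta+r(1-\theta^3)\le\delta$.

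*Case 2: the value is at most $3\zeta$.* Given $g:\Omega\to[0,1]$, put
$$g_w(x)=g(w,x),\qquad g_u(x)=\mathbb E_{e=uw}\,g_w(x\circ\pi_e).$$
Then $\mathbb E_u\mathbb Eg_u=\mathbb Eg$, and

$$\mathbb E_{a\in\mathcal T}\prod_ig(a_i)=\mathbb E_u\,\mathbb E_{\mathcal D_{\theta^3}}\prod_ig_u(x^i). \tag{13}$$

Call $u$ *exceptional* if $\mathrm{Inf}_t(T_\theta g_u)>\tau$ for some $t$, and label it by such a $t$. Influences are convex and here are at most 1. Hence at least a fraction $\tau/2$ of the edges $e=uw$ at an exceptional $u$ have $\pi_e^{-1}(t)\in\Lambda_w$, where
$$\Lambda_w=\{j:\mathrm{Inf}_j(T_\theta g_w)\ge\tau/2\}.$$
By (F1), $|\Lambda_w|\le2/(\tau(1-\theta^2))$.

Label each $w$ by a uniformly random element of $\Lambda_w$ if this set is nonempty, and choose all other labels arbitrarily. If a fraction $\beta$ of $U$ is exceptional, the expected fraction of satisfied edges is at least $\beta\tau^2(1-\theta^2)/4$. By (12), $\beta\le\delta/2$.

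Apply Lemma 3 to every vertex $u$ that is not exceptional. Since $c$ is concave, the right side of (13) is at least

$$1-\mathbb E_u\,c(1-\mathbb Eg_u)-\frac\delta2-\beta\ge1-c(1-\mathbb Eg)-\delta.$$

Lemma 4 is proved. □

### 4.3. Systems of a Prescribed Degree

We next remove the short cycles and adjust the degrees to $p$. The auxiliary object in the following lemma has constant size, so the reduction remains deterministic.

**Lemma 5.** *Let $0<\delta<1$ and let $\chi$ be a positive integer. For every sufficiently large $k$ there are integers $B$ and $m\ge(1-\delta)kB$ and lists $\Gamma_1,\dots,\Gamma_\chi$, each of $m$ ordered $r$-tuples of distinct elements of $[B]$, such that:*

(a) *in each list, each element occurs at most $k$ times in each position;*

(b) *the hypergraph formed by all $\chi m$ tuples has no cycle of length 2 or 3;*

(c) *for all $S_1,\dots,S_r\subseteq[B]$, the fraction of each list lying in $S_1\times\dots\times S_r$ is within $\delta$ of $\prod_i(|S_i|/B)$.*

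*Proof.* For each list, draw $m'=\lceil(1-\delta/4)kB\rceil$ independent uniform tuples from $[B]^r$. By Hoeffding's inequality, (c) holds with error $\delta/4$ except with probability at most $2\chi\,2^{rB}e^{-\delta^2m'/8}$. For large $k$, this bound tends to zero as $B\to\infty$.

Mark a tuple if one of its entries occurs more than $k$ times in that position of its list. By Chebyshev's inequality, this happens with probability at most $16r/(\delta^2k)$.

Also mark the tuples that have a repeated entry or lie on a cycle of length 2 or 3. The expected number of tuples with a repeated entry is at most $\chi m'r^2/B$. The expected number of cycles of length $j$ is at most $(\chi m'r^2/B)^j$. For fixed $k$, these numbers stay bounded as $B\to\infty$.

Take $k$ large and then $B$ large. The expected marked fraction of each list is then at most $\delta/(8\chi)$. By Markov's inequality, there is an outcome in which (c) holds with error $\delta/4$ and each list has at most $\delta m'/4$ marked tuples.

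Delete exactly $\lfloor\delta m'/4\rfloor$ tuples from each list, including all marked ones. This ensures (a) and (b), changes each frequency by at most $\delta/4$, and leaves at least $(1-\delta)kB$ tuples in each list. □

**Lemma 6.** *Assume the Unique Games Conjecture. For each $0<\eta<1$ and every sufficiently large fixed $p$, it is NP-hard to distinguish the following cases for a $(p,\eta)$-system with $N$ nodes and $n$ hyperedges, where $p$ divides $n$.*

**Yes:** *the system is colorable.*

**No:** *every set $S$ of nodes meets at most $(c(|S|/N)+\eta)n$ hyperedges.*

*Proof.* Put $\delta=\eta/2$, and take $D$ and $\mathcal T$ from Lemma 4. Each tuple of $\mathcal T$ shares an element with fewer than $\chi=r^2D$ other tuples. We can therefore greedily give each tuple $a$ a type $j(a)\in[\chi]$ so that tuples sharing an element have different types.

Apply Lemma 5 with $k=\lfloor p/(rD)\rfloor$. Let $H$ have the node set $\Omega\times[B]$ and one hyperedge

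$$\{(a_1,b_1),\dots,(a_r,b_r)\}$$

for each $a\in\mathcal T$ and $b\in\Gamma_{j(a)}$. Its degrees are at most $rDk\le p$. For large $p$, its average degree is
$$\frac{rDm}{B}\ge(1-\delta)(p-rD)\ge(1-\eta)p.$$

Consider the projection onto $[B]$. It is injective on each hyperedge. By the choice of types, two distinct intersecting hyperedges come from distinct members of the lists $\Gamma_j$. In a cycle of length 2 or 3, any two hyperedges intersect and any two of the linking nodes lie in a common hyperedge. Such a cycle would therefore project to a cycle of the same length, contrary to Lemma 5(b). Thus $H$ is a $(p,\eta)$-system.

In the Yes case of Lemma 4, give each node the color of its first component. Every tuple of $\mathcal T$ produces $m$ hyperedges, so $H$ is colorable.

In the No case, take a set $S$ of nodes of $H$ of density $\mu$. For $\omega\in\Omega$, let $g(\omega)$ be the fraction of $\{\omega\}\times[B]$ lying outside $S$, so that $\mathbb Eg=1-\mu$. By Lemma 5(c) and Lemma 4, the fraction of hyperedges that avoid $S$ is at least

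$$\mathbb E_{a\in\mathcal T}\prod_ig(a_i)-\delta\ge1-c(\mu)-\eta.$$

Finally, take $p$ disjoint copies of $H$ to make the number of hyperedges divisible by $p$. The Yes case is clearly preserved, and the No case is preserved because $c$ is concave. □

### 4.4. From Coverage to Clustering

**Lemma 7.** *In the No case of Lemma 6, the system $H$ satisfies*
$$\sigma(H)\le\frac{\sigma_r+2\eta}{1-\eta}.$$

*Proof.* Order the loads of an assignment as $\ell_1\ge\dots\ge\ell_N$, and put $\lambda(s)=\ell_{\lceil sN\rceil}/p$ for $0<s\le1$. Every hyperedge sent to one of the first $j$ nodes meets the set of these nodes. By (2) and (7), for $\mu=j/N$,

$$\int_0^\mu\lambda\le\frac{n}{pN}\,(c(\mu)+\eta)\le\int_0^\mu f+\frac\eta r.$$

Between consecutive points $j/N$, the leftmost expression is linear in $\mu$ and the rightmost is concave. So the inequality between them holds for all $\mu\in[0,1]$.

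If $h:(0,1]\to[0,1]$ is nonincreasing, each set $\{s:h(s)>y\}$ is an initial interval. Integrating over $y\in[0,1]$ gives $\int h\lambda\le\int hf+\eta/r$. Use this first with $h=\lambda$ and then with $h=f$:

$$\int_0^1\lambda^2\le\int_0^1\lambda f+\frac\eta r\le\int_0^1f^2+\frac{2\eta}r=\frac{\sigma_r+2\eta}{r}.$$

Since $\sum_a\ell_a^2=p^2N\int_0^1\lambda^2$, the lemma follows from (2). □

*Proof of Theorem 2.* The class $\mathcal G(r,p,\eta)$ shrinks as $\eta$ decreases, so we may assume that $\eta$ is as small as we wish. Let $G$ be the line graph of a system from Lemma 6.

In the Yes case, $G\in\mathcal G(r,p,\eta)$. Lemma 2 gives a graph $M\in\mathcal M^p(V)$, feasible for all three problems, with

$$2d(G,M)\le(r-1+o(1))pn. \tag{14}$$

In the No case, Lemmas 1 and 7 give

$$2d(G,M)\ge(r-\sigma_r-o(1))pn\qquad\text{for all }M\in\mathcal M(V), \tag{15}$$

$$2d(G,M)\ge(r+1-2\sigma_r-o(1))pn\qquad\text{for all }M\in\mathcal M^p(V). \tag{16}$$

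The ratios of the bounds (15) and (16) to the bound (14) tend to $\alpha_r$ and $2\alpha_r-1$, respectively.

Suppose that an algorithm has one of the guarantees in the theorem on $\mathcal G(r,p,\eta)$. Run it on $G$, stopping it when its polynomial time bound is reached. For small $\eta$ and large $p$, in the Yes case it returns a feasible solution violating (15) or (16), as appropriate. In the No case there is no such solution. The algorithm thus distinguishes the two cases of Lemma 6. □

**Corollary.** *Assume the Unique Games Conjecture, and let*

$$\alpha=\frac32-\frac3{2\pi}\arcsin\frac34=1.09508\ldots$$

*For every $\varepsilon>0$, it is NP-hard to approximate Problem $\mathbf A$ within $\alpha-\varepsilon$. For every sufficiently large fixed $p$, it is NP-hard to approximate Problem $\mathbf A^{1,p}$ within $\alpha-\varepsilon$ and Problem $\mathbf A^p$ within $2\alpha-1-\varepsilon$, where $2\alpha-1=1.1901\ldots$ These statements hold on graphs of bounded degree in which each edge lies in exactly one maximal clique.*

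*Proof.* We compute $\alpha_3$. For $r=3$, we have $Y_2=-Y_3=\frac{\sqrt3}2Y$ with $Y$ standard normal, so $F(z)=\Pr[\,|Y|<\sqrt3z\,]$. Hence $\mathbb EF(Z_1)^2$ is the standard Gaussian measure of the cone

$$\{(z,y,y')\in\mathbb R^3:\ |y|<\sqrt3z,\ |y'|<\sqrt3z\}.$$

The inward unit normals of adjacent faces have inner product $3/4$. So the cone cuts from the unit sphere a quadrilateral with all angles equal to $\pi/2+\arcsin(3/4)$. Its area is its angular excess, $4\arcsin(3/4)$. Dividing by $4\pi$ and using (3), we get $\sigma_3=\frac3\pi\arcsin\frac34$ and $\alpha_3=\alpha$. □

**Remark 1.** By Markov's inequality and repetition, the same proof excludes randomized polynomial algorithms with these expected guarantees unless $\mathrm{NP}=\mathrm{RP}$. Under this assumption and the Unique Games Conjecture, $\alpha_r$ is therefore the exact threshold of Problems $\mathbf A$ and $\mathbf A^{1,p}$ on $\mathcal G(r,p,\eta)$, in the limit as $p\to\infty$ and then $\eta\to0$. We have no matching algorithm for Problem $\mathbf A^p$. On general graphs, the threshold of Problem $\mathbf A$ remains open between $\alpha$ and the guarantee of [6].

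**Remark 2.** The solution in (14) has equal clusters, while (15) holds for all cluster graphs. So the lower bound $\alpha-\varepsilon$ remains valid if the algorithm may violate the size constraint arbitrarily. It also holds for clustering into exactly $k$, or at most $k$, clusters when $k$ is part of the input: take $k=n/p$.
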